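# On the rate distortion function of sums of independent sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy power inequality and the Shannon lower bound are vacuous for a Bernoulli–Gaussian source, whose differential entropy is $-\infty$. We prove an entropy power inequality for the quadratic rate distortion function itself. For all independent real sources of finite variance and every $D>0$,
$$e^{2R_X(D)}+e^{2R_Y(D)}\le(1+\varepsilon)\,e^{2R_{X+Y}(D)}$$
once $R_{X+Y}(D)$ exceeds a threshold that depends on $\varepsilon$ alone. The subset-sum version holds for any fixed number of summands. Its limit $D\to0$ proves Tao's conjecture on the approximate monotonicity of discrete entropy in torsion-free abelian groups.

At a fixed rate, let $c(R)$ be the best constant in $D_{X_1+\dots+X_k}(R)\ge c(R)\sum_iD_{X_i}(R)$, over all such sources and all $k$. We show that $c(R)\to1$ as $R\to\infty$, that $c(R)\ge1/4$ at every rate, and that $c(R)<1$ above half a bit. For weighted sums of i.i.d. symmetric sources the constant is exactly $1$ at every rate. The bound $1/4$ comes from a smoothed Shannon lower bound, which we show is within a factor $4$ of the distortion rate function of every finite-variance source in every dimension.

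## I. Sums of singular sources and some elementary bounds

**Notations.** Logarithms are natural. A *source* is a real random variable with finite variance, or, where we say so, a random vector in $\mathbb R^d$ with finite second moment. We write
$$R_X(D)=\inf\{I(X;\hat X):E|X-\hat X|^2\le D\},\qquad D_X(R)=\inf\{E|X-\hat X|^2:I(X;\hat X)\le R\}.$$
$G_t$ is a centered Gaussian with variance $t$ per coordinate, independent of everything else. We put $I_X(t)=I(X;X+G_t)$. The entropy power is $\mathcal N(U)=e^{2h(U)/d}/(2\pi e)$, so that $\mathcal N(X+G_t)=te^{2I_X(t)/d}$.

### A. The problem

Chang [1] studied the Bernoulli–Gaussian source $X=bs$, with $b$ Bernoulli$(p)$ and $s\sim N(0,1)$, as a model for the signals of compressed sensing. His obstacle was that $h(X)=-\infty$. He got around it by viewing a lossy code as a channel, and bounding the information that this channel must carry about $b$.

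A compressed sensing system quantizes weighted sums of such variables. How much harder is a sum to compress than its terms? For sources with finite differential entropies, and in the limit $D\to0$, the entropy power inequality gives the answer, because $R_X(D)+\frac12\log(2\pi eD)\to h(X)$ [15]. That convergence is not uniform over sources, so it says nothing at a given rate. For sparse, discrete or fractal sources the entropy power is zero. We give an answer that is uniform over all sources.

### B. Review of entropy power inequalities

Shannon's inequality states that $\mathcal N(\sum U_i)\ge\sum\mathcal N(U_i)$ for independent vectors with densities and finite second moments [2]. We also use the following extension. Its leave-one-out case is due to Artstein, Ball, Barthe and Naor [3].

**Lemma 1 (Madiman and Barron [4]).** *Let $U_1,\dots,U_k$ be independent real variables with densities and finite variances. Let $\mathcal C$ be a family of nonempty subsets of $\{1,\dots,k\}$, with each index in at most $r$ of them. Then*
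$$\sum_{s\in\mathcal C}\mathcal N\Big(\sum_{i\in s}U_i\Big)\le r\,\mathcal N\Big(\sum_{i=1}^kU_i\Big).$$

For i.i.d. discrete variables in a torsion-free abelian group, Tao [5] proved $H(X_1+X_2)\ge H(X_1)+\frac12\log2-o(1)$ as $H(X_1)\to\infty$. He conjectured that, for each fixed $n$,
$$H(X_1+\dots+X_{n+1})\ge H(X_1+\dots+X_n)+\tfrac12\log\tfrac{n+1}{n}-o(1).\tag{1}$$
Haghighatshoar, Abbe and Telatar [6] obtained non-asymptotic inequalities with a smaller gain, including some for non-identical summands. Gavalakis [7] proved (1) for log-concave laws on the integers.

These results concern $D=0$, and Lemma 1 concerns the limit $D\to0$ for continuous sources. We know of no earlier inequality with the sharp constant that covers positive distortion and arbitrary sources, and of no earlier proof of (1) in general.

### C. Elementary bounds

The function $D_X$ is convex, nonincreasing, and tends to $0$. In particular $R_X(D_X(R))=R$ whenever $R>0$ and $D_X(R)>0$. For independent sources $U,V$ with $h(V)$ finite, we often use $I(U;U+V)=h(U+V)-h(V)$. This quantity can only decrease when more independent noise is added to $V$.

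The next two propositions are standard, and are proved in Appendix A.

**Proposition 1.** *Let $X,Y$ be independent real sources.*

(a) *$R_X(D)\le R_{X+Y}(D)$ and $D_X(R)\le D_{X+Y}(R)$.*

(b) *$De^{2R_X(D)}$ is nondecreasing in $D$.*

(c) *$R_X(t)\le I_X(t)$.*

(d) *For a source in $\mathbb R^d$, $I_X(t)\le R+\frac d2\log\big(1+\frac{D_X(R)}{dt}\big)$.*

**Proposition 2.** *For a source in $\mathbb R^d$ and $\theta>0$, let $\Lambda_X(\theta)=\inf_{R\ge0}\{R+D_X(R)/(2\theta)\}$.*

(a) *For $R>0$, $D_X(R)=\sup_{\theta>0}2\theta(\Lambda_X(\theta)-R)$.*

(b) *For every probability measure $Q$ with finite second moment,*
$$\Lambda_X(\theta)\le-E\log\int e^{-|X-y|^2/(2\theta)}Q(dy).$$

## II. An entropy power inequality for $R(D)$

Given independent $X_1,\dots,X_k$, write $Z=\sum_iX_i$ and $Z_s=\sum_{i\in s}X_i$.

**Theorem 1 (Main theorem).** *For every $k\ge2$ and $\varepsilon>0$ there is $R_0(k,\varepsilon)$ with the following property. Let $X_1,\dots,X_k$ be independent real sources. Let $\mathcal C$ be a family of distinct nonempty subsets of $\{1,\dots,k\}$, with each index in at most $r\ge1$ of them. For every $D>0$ such that $R_Z(D)\ge R_0(k,\varepsilon)$,*
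$$\sum_{s\in\mathcal C}e^{2R_{Z_s}(D)}\le(1+\varepsilon)\,r\,e^{2R_Z(D)}.$$

The threshold depends neither on the laws nor on $D$. Gaussian sources show that the factor $r$ cannot be reduced.

*Proof.* We combine Lemma 1 with Lemmas 2 and 4 below. Put $\Delta_s=R_Z(D)-R_{Z_s}(D)\ge0$. We must show that $\sum_se^{-2\Delta_s}\le(1+\varepsilon)r$.

Choose $\delta\in(0,\frac12)$ with $e^{4\delta}\le1+\varepsilon$, and $B$ with $2^ke^{-2B}\le\delta$. Let $t_0=D/(2\delta)$. Lemma 2 gives
$$\Delta_s\ge h(Z+G_t)-h(Z_s+G_t)-\delta\qquad\text{for all }t\ge t_0.\tag{2}$$

Call $s$ *large* if $\Delta_s\le B$. If at most $r$ sets are large, then $\sum_se^{-2\Delta_s}\le r+\delta$ and we are done.

Otherwise every index $i$ is missing from some large set $s$. By (2),
$$I(X_i;Z+G_{t_0})\le I\big((X_j)_{j\notin s};Z+G_{t_0}\big)\le B+1.$$
Let $Z'=\sum X_i'$ be an independent copy of $Z$, and add its terms to $Z+G_{t_0}$ one at a time. When $X_i'$ is added, the sum already contains $Z-X_i+G_{t_0}$ as an independent component. So that step raises the entropy by at most
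$$I(X_i';X_i'+Z-X_i+G_{t_0})=I(X_i;Z+G_{t_0}).$$
Therefore
$$I(Z';Z+Z'+G_{t_0})\le k(B+1).\tag{3}$$
By Proposition 1(b) and (c),
$$I_Z(t_0)\ge R_Z(t_0)\ge R_0-\tfrac12\log\tfrac1{2\delta}.\tag{4}$$

If $R_0$ is large enough in terms of $k$ and $\delta$, then (3), (4) and Lemma 4 give $t\ge t_0$ with
$$h(Z+G_{kt})\le h(Z+G_t)+\delta.$$
Add an independent Gaussian of variance $t$ to each $X_i$ and apply Lemma 1:
$$\sum_s\mathcal N(Z_s+G_t)\le\sum_s\mathcal N(Z_s+G_{|s|t})\le r\,\mathcal N(Z+G_{kt})\le re^{2\delta}\mathcal N(Z+G_t).$$
With (2), this gives $\sum_se^{-2\Delta_s}\le re^{4\delta}$. ∎

Our second theorem compares distortions at a common rate, and is uniform in the number of summands. For $R>0$, let $c(R)$ be the largest constant such that
$$D_{X_1+\dots+X_k}(R)\ge c(R)\sum_{i=1}^kD_{X_i}(R)\tag{5}$$
for all $k$ and all independent real sources. Gaussian sources give $c(R)\le1$.

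**Theorem 2.**

(i) *$c(R)\to1$ as $R\to\infty$.*

(ii) *$c(R)\ge\frac14$ for every $R>0$. With this constant, (5) also holds for independent sources in $\mathbb R^d$, for every $d$.*

(iii) *$c(R)<1$ for every $R>\frac12\log2$. Two symmetric summands, one of them Gaussian, suffice to show this.*

Part (ii) rests on a *smoothed Shannon lower bound*,
$$S_X(R)=\sup_{t>0}\;d\,\big[e^{-2R/d}\,\mathcal N(X+G_t)-t\big].$$

**Theorem 3.** *For every source in $\mathbb R^d$ and every $R>0$,*
$$\tfrac14D_X(R)\le S_X(R)\le D_X(R).$$
*The constant $\frac14$ is best possible, even for $d=1$.*

For the measurements of a Bernoulli–Gaussian sequence there is no loss at any rate.

**Theorem 4.** *If $X_1,\dots,X_k$ are i.i.d. symmetric real sources, then for all real $a_i$ and all $R>0$,*
$$D_{\sum a_iX_i}(R)\ge\Big(\sum_ia_i^2\Big)D_{X_1}(R).$$

The rest of the proof of Theorem 1 has three parts. Section III bounds a difference of rates by a Gaussian channel information. Section IV finds an almost period. Section V uses it to find a noise level at which further noise adds almost no entropy. Section VI then proves Theorem 2(i). Section VII proves Theorems 3, 2(ii) and 4, and Section VIII proves Theorem 2(iii).

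## III. First step: lower bounding a difference of rates by a mutual information

Chang splits the rate of a code into information about the support and information about the values given the support. We use the same split for two summands.

**Lemma 2.** *Let $X,Y$ be independent real sources and $Z=X+Y$. For all $D,t>0$,*
$$R_Z(D)-R_X(D)\ge h(Z+G_t)-h(X+G_t)-\tfrac12\log(1+D/t).$$

*Proof.* Generate $\hat Z$ from $Z$ by a test channel with $E(Z-\hat Z)^2\le D$. By the chain rule and independence,
$$I(Z;\hat Z)=I(Y;\hat Z)+I(X;\hat Z,Y)\ge I(Y;\hat Z)+I(X;\hat Z-Y).\tag{6}$$
The variable $\hat Z-Y$ reproduces $X$ with distortion at most $D$, so the last term is at least $R_X(D)$. For the other term,
$$I(Y;Z+G_t)\le I(Y;\hat Z)+I(Z;Z+G_t\mid\hat Z),$$
and
$$I(Z;Z+G_t\mid\hat Z)\le h(Z-\hat Z+G_t)-h(G_t)\le\tfrac12\log(1+D/t).$$
Since $I(Y;Z+G_t)=h(Z+G_t)-h(X+G_t)$, taking the infimum over test channels proves the lemma. ∎

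## IV. Finding an almost period

The next lemma is an entropy version of the sampling argument of Croot and Sisask [9]. Its second step is the usual soft covering estimate; see [10].

**Lemma 3.** *For all $K,\eta>0$ there is $H>1$ with the following property. Let $W=Z+G_1$ for a real source $Z$, and let $W'$ be an independent copy of $W$. Suppose that*
$$h(W)\ge H,\qquad h(W+W')-h(W)\le K.$$
*Then the density $q$ of $W+W'$ satisfies $\|q-q(\cdot-\tau)\|_1\le\eta$ for some $\tau>1$.*

*Proof.*

*Step 1: no interval of length 2 has much mass.* Let $\rho=\sup_x\Pr(|W-x|\le1)$. For $A=\{|W'-x|\le1\}$ we have $h(W'\mid A)\le\log2$ and $h(W+W'\mid A)\ge h(W)$. Hence
$$K\ge I(W;W+W')\ge I(W;W+W'\mid 1_A)-\log2\ge\Pr(A)(H-\log2)-\log2.$$
It follows that
$$\rho\le\frac{K+1}{H-1}.\tag{7}$$

*Step 2: a bounded number of samples approximates $q$.* Let $f$ be the density of $W$. Take independent copies $W_1,\dots,W_M$ of $W$ and put
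$$\hat q(x)=\frac1M\sum_{j=1}^Mf(x-W_j).$$
The information density $\iota=\log\big(f(W')/q(W+W')\big)$ has mean at most $K$. Its negative part has mean at most $Ee^{-\iota}\le1$. So $\Pr(\iota>a)\le(K+1)/a$ for $a>0$.

Write $f(x-w)=f_1(x,w)+f_2(x,w)$, where $f_1$ is the part on which $f(x-w)\le e^aq(x)$. Then
$$E\int f_2(x,W_1)\,dx=\Pr(\iota>a),\qquad \operatorname{Var}f_1(x,W_1)\le e^aq(x)^2.$$
Apply the triangle inequality to $f_2$ and Cauchy–Schwarz to $f_1$:
$$E\|\hat q-q\|_1\le\frac{2(K+1)}a+\sqrt{\frac{e^a}M}.$$
Choose $a$ and then $M$, depending only on $K$ and $\eta$, so that the right side is at most $\eta/8$.

*Step 3: two samples that differ by a translation.* Take a further independent copy $W_0$, and let $\Omega=(W_0+W_j)_{j=1}^M$. Its coordinates are independent given $W_0$, so $I(W_0;\Omega)\le MK$.

Given $\Omega$, draw $W_0^*$ afresh from the conditional law of $W_0$. Put
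$$\tau=W_0-W_0^*,\qquad W_j^*=\Omega_j-W_0^*=W_j+\tau.$$
The pair $(W_0^*,\Omega)$ has the law of $(W_0,\Omega)$. Thus $W_1^*,\dots,W_M^*$ are again i.i.d. copies of $W$, and the estimate of $q$ built from them is $\hat q(\cdot-\tau)$. Applying Step 2 to both samples gives
$$E\|q-q(\cdot-\tau)\|_1\le E\|q-\hat q(\cdot-\tau)\|_1+E\|\hat q-q\|_1\le\eta/4.$$
So $\|q-q(\cdot-\tau)\|_1\le\eta$ with probability at least $3/4$.

Next, $I(W_0;W_0^*)\le MK$. Under the product of the two marginals, the event $|W_0-W_0^*|\le1$ has probability at most $\rho$. Data processing for relative entropy gives
$$\Pr(|\tau|\le1)\log(1/\rho)\le MK+\log2.$$
By (7), this probability is at most $1/2$ when $H$ is large in terms of $K$ and $\eta$. Some value of $\tau$ therefore has $|\tau|>1$ and $\|q-q(\cdot-\tau)\|_1\le\eta$. The norm is unchanged if $\tau$ is replaced by $-\tau$. ∎

## V. Finding a noise level at which the entropy is flat

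The principle that small entropy growth under convolution forces uniformity at some scales is Hochman's [8]. We need it when the growth is bounded and the entropy may be spread over arbitrarily many scales.

**Lemma 4.** *For all $K,\delta>0$ and $k\ge2$ there is $H_0$ with the following property. Let $Z$ be a real source and $Z'$ an independent copy. Suppose that, for some $t_0>0$,*
$$I_Z(t_0)\ge H_0,\qquad I(Z';Z+Z'+G_{t_0})\le K.$$
*Then $h(Z+G_{kt})-h(Z+G_t)\le\delta$ for some $t\ge t_0$.*

*Proof.* Rescale so that $t_0=1$. Let $W=Z+G_1$ and let $W'$ be an independent copy. Then $h(W)\ge H_0$ and
$$h(W+W')-h(W)\le K+\tfrac12\log2\le K+1.$$
Choose integers $n\ge(K+6)/\delta$ and $L$ with $L^2\ge2k^n$. Put $\eta=1/(L\log L)$. For $H_0$ large, Lemma 3 gives an almost period $\tau>1$ of $W+W'$ with error $\eta$.

For a source $U$ define
$$F(U)=h(U+G_{L^2\tau^2})-h(U+G_{\tau^2})=I(A;A+U+G_{\tau^2}),$$
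where $A\sim N(0,(L^2-1)\tau^2)$ is independent. Adding independent noise to $U$ cannot increase $F$. In particular $0\le F\le\log L$.

We first compare $F$ at two nearby laws. Couple $U$ and $U^*$, independently of $A$ and the noise. Let $\chi=1\{U\ne U^*\}$ and $\beta=E\chi$. Then
$$\begin{aligned}F(U)&\le I(A;A+U+G_{\tau^2}\mid\chi)\\&\le I(A;A+U^*+G_{\tau^2}\mid\chi)+\beta\log L\\&\le F(U^*)+\log2+\beta\log L.\end{aligned}\tag{8}$$

Let $J$ be independent and uniform on $\{0,\dots,L-1\}$. The density of $\tau J+G_{\tau^2}$ is at most $2/(L\tau)$. The variance of $\tau J+G_{L^2\tau^2}$ is at most $2L^2\tau^2$. Hence
$$F(W+W'+\tau J)\le F(\tau J)\le\tfrac12\log(16\pi e)<3.$$
The total variation distance between $W+W'$ and $W+W'+\tau J$ is at most $L\eta=1/\log L$. So (8) gives $F(W+W')\le5$.

Adding $W'$ to $W+G_u$ raises the entropy by an amount between $0$ and $K+1$, for every $u$. Therefore $F(W)\le K+6$. In terms of $g(t)=h(Z+G_t)$, this reads
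$$g(1+L^2\tau^2)-g(1+\tau^2)\le K+6\le n\delta.$$
The function $g$ is nondecreasing, and $(1+L^2\tau^2)/(1+\tau^2)\ge L^2/2\ge k^n$. So one of the values $t=k^j(1+\tau^2)$, $0\le j<n$, satisfies $g(kt)-g(t)\le\delta$. ∎

This completes the proof of Theorem 1.

## VI. Removing the dependence on the number of summands

*Proof of Theorem 2(i).* Fix an integer $m\ge3$, and take $R>0$ with $R\ge R_0(k,1/m)$ for all $2\le k\le m+1$. Let $d_i=D_{X_i}(R)$. By Proposition 1(a) we may discard the summands with $d_i=0$.

Consider a block $b$ of at most $m+1$ sources, with sum $Z_b$. Suppose $D\ge\max_{i\in b}d_i$ and $R_{Z_b}(D)\ge R$. Theorem 1 for singletons, followed by Proposition 1(b), gives
$$De^{2R_{Z_b}(D)}\ge\Big(1-\frac1m\Big)\sum_{i\in b}De^{2R_{X_i}(D)}\ge\Big(1-\frac1m\Big)e^{2R}\sum_{i\in b}d_i.$$
By Proposition 1(a), two choices of $D$ are admissible. The choice $D=D_{Z_b}(R)$ gives
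$$D_{Z_b}(R)\ge\Big(1-\frac1m\Big)\sum_{i\in b}d_i.\tag{9}$$
The choice $D=t_b:=\max_{i\in b}d_i$, with Proposition 1(c), gives
$$\mathcal N(Z_b+G_{t_b})\ge\Big(1-\frac1m\Big)e^{2R}\sum_{i\in b}d_i.\tag{10}$$

If there are at most $m+1$ summands, (9) suffices. Otherwise order them so that $d_1\ge d_2\ge\cdots$, and let $\Sigma=\sum_id_i$. Cut the list into consecutive blocks of $m$, the last possibly shorter. Let $T=\sum_{i>m}X_i$, and let $t$ be the sum of $t_b$ over all blocks except the first. Each such $t_b$ is at most the average of the $d_i$ in the preceding block, so $t\le\Sigma/m$.

By Proposition 1(d), Shannon's inequality and (10),
$$e^{2R}\big(t+D_T(R)\big)\ge\mathcal N(T+G_t)\ge\Big(1-\frac1m\Big)e^{2R}\sum_{i>m}d_i.$$
Thus $D_T(R)\ge\sum_{i>m}d_i-2\Sigma/m$. Now apply (9) to the $m+1$ sources $X_1,\dots,X_m,T$:
$$D_Z(R)\ge\Big(1-\frac1m\Big)\Big(1-\frac2m\Big)\Sigma.$$
Since $m$ is arbitrary, $c(R)\to1$. ∎

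## VII. Lower bounds that hold at every rate

### A. The smoothed Shannon lower bound

The inequality $S_X\le D_X$ is a rearrangement of Proposition 1(d). At $t=D/d$, that proposition is the familiar comparison within half a bit per dimension; see Zamir and Feder [11]. Half a bit can exceed the entire rate of a sparse source. Theorem 3 shows that optimizing $t$ loses at most a factor $4$ in distortion, with no loss in rate.

*Proof of Theorem 3.* We use a lower bound on mutual information by Bhattacharyya coefficients, due to Haussler and Opper [12] and to Kolchinsky and Tracey [13]. We recall its proof.

Let $Y=X+G_t$, with conditional density $\kappa(y|x)$. Put $f(y)=E\kappa(y|X)$ and $g(y)=E\sqrt{\kappa(y|X)}$. Then
$$I_X(t)=-E\log\frac{g(Y)}{\sqrt{\kappa(Y|X)}}-E\log\frac{f(Y)}{g(Y)\sqrt{\kappa(Y|X)}}.$$
All the logarithms are integrable because $E|X|^2<\infty$. The second ratio has mean $1$, so the second term is nonnegative.

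Apply Jensen's inequality to the first term, given $X$. Since $\int\sqrt{\kappa(y|x)\kappa(y|x')}\,dy=e^{-|x-x'|^2/(8t)}$,
$$I_X(t)\ge-E\log\int e^{-|X-x'|^2/(8t)}P_X(dx')\ge\Lambda_X(4t).$$
The last step is Proposition 2(b) with $Q=P_X$. By $e^u-1\ge u$ and Proposition 2(a),
$$S_X(R)\ge\sup_t2t\big(I_X(t)-R\big)\ge\sup_t2t\big(\Lambda_X(4t)-R\big)=\tfrac14D_X(R).$$
Appendix B shows that the constant is best possible. ∎

*Proof of Theorem 2(ii).* For any $t_i>0$, Shannon's inequality gives $\mathcal N(Z+G_{\sum t_i})\ge\sum_i\mathcal N(X_i+G_{t_i})$. Optimizing each $t_i$ gives $S_Z\ge\sum_iS_{X_i}$. Hence
$$D_Z(R)\ge S_Z(R)\ge\sum_iS_{X_i}(R)\ge\tfrac14\sum_iD_{X_i}(R).\qquad∎$$

### B. Measurements of a symmetric i.i.d. sequence

Rotation arguments of the following kind are known for the differential entropy of symmetric variables; see Hao and Jog [14]. To handle arbitrary weights we use the classical anticommuting matrices of Jordan and Wigner.

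*Proof of Theorem 4.* By scaling, assume $\sum a_i^2=1$. Let $n=2^k$ and index coordinates by $x\in\{0,1\}^k$. Let $\Gamma_i$ be the matrix whose only nonzero entries are
$$(\Gamma_i)_{x,\,x\oplus e_i}=(-1)^{x_1+\dots+x_{i-1}}.$$
These matrices are symmetric, square to the identity, and anticommute in pairs. So $U=\sum a_i\Gamma_i$ is orthogonal. Each row of $U$ contains $\pm a_1,\dots,\pm a_k$ in distinct positions, and zeros elsewhere.

Let $\mathbf X$ consist of $n$ independent copies of $X_1$, and put $\mathbf Y=U\mathbf X$. By symmetry, each coordinate of $\mathbf Y$ has the law of $\sum a_iX_i$. Take a test channel for that law with information at most $R$ and distortion $D$. Apply it independently to all coordinates to get $\hat{\mathbf Y}$, and let $\hat{\mathbf X}=U^{\mathsf T}\hat{\mathbf Y}$.

The channel from $\mathbf Y$ to $\hat{\mathbf Y}$ is memoryless, so $I(\mathbf X;\hat{\mathbf X})\le nR$. Orthogonality gives $E|\mathbf X-\hat{\mathbf X}|^2=nD$. The coordinates of $\mathbf X$ are independent, so $\sum_xI(\mathbf X_x;\hat{\mathbf X}_x)\le nR$. Convexity and monotonicity of $D_{X_1}$ now give $D\ge D_{X_1}(R)$. ∎

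## VIII. The error term cannot be removed

We take a Gaussian on a fine lattice and give it a slight bias toward the even points. The bias makes it slightly easier to compress. Very weak noise leaves the bias almost intact, and so adds too little distortion.

*Proof of Theorem 2(iii).* Let $v=e^{2R}>2$. Choose $b\in(1,2)$ so that $a:=bv/(v-b)<2$. For large $\omega$ put
$$\Delta=\pi/\omega,\qquad\eta=e^{-a\omega^2/2},\qquad t=\omega^{-5},\qquad u=\omega^2t,\qquad w=v+t.$$
Let $\varphi_v$ be the $N(0,v)$ density. Define the symmetric source $X$ by
$$\Pr(X=j\Delta)=C^{-1}\Delta\,\varphi_v(j\Delta)\big(1+\eta(-1)^j\big),\qquad j\in\mathbb Z,$$
and let $Z=X+G_t$. We show that $D_Z(R)<D_X(R)+D_{G_t}(R)$, where $D_{G_t}(R)=t/v$.

The symbols $\approx,\lesssim,\gtrsim$ allow an additive error $O(\eta^2e^{-\gamma\omega^2})$, with $\gamma>0$ depending only on $v$ and $b$. Because $a<2<v$, this covers $\eta^3$, $e^{-2\omega^2}$ and $\eta\omega^2e^{-v\omega^2/2}$.

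For $\ell=0,2$, Poisson summation shows that $\sum_j\Delta\varphi_v(j\Delta)(j\Delta)^\ell$ differs from the Gaussian moment by $O(\omega^2e^{-2v\omega^2})$. The same sum with signs $(-1)^j$ is $O(\omega^2e^{-v\omega^2/2})$. Hence
$$C\approx1,\qquad EX^2\approx v,\qquad\eta\,E\cos\omega X\approx\eta^2.\tag{11}$$

*Lower bounding $D_X(R)$.* By (11), $E\log(1+\eta\cos\omega X)\approx\eta^2/2$, and so
$$H(X)+\log\Delta\approx\tfrac12\log(2\pi ev)-\eta^2/2.$$
For any reproduction $\hat X$, Gibbs' inequality gives
$$H(X\mid\hat X)\le\tfrac12E(X-\hat X)^2+\log\sup_y\sum_je^{-(j\Delta-y)^2/2}.$$
By Poisson summation the last term is $\log(\sqrt{2\pi}/\Delta)+O(e^{-2\omega^2})$. If $I(X;\hat X)\le R$, the left side is at least $H(X)-\frac12\log v$. Therefore
$$D_X(R)\gtrsim1-\eta^2.\tag{12}$$

*Upper bounding $D_Z(R)$.* Consider the probability density
$$q(z)=\frac{\varphi_w(z)(1+\eta\cos\omega z)}{1+\eta e^{-w\omega^2/2}}.$$
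A Gaussian integral shows that its numerator is the convolution of $\varphi_b$ with
$$\varphi_{w-b}(y)\Big(1+\eta\,e^{\omega^2bw/(2(w-b))}\cos\frac{\omega wy}{w-b}\Big).$$
This function is nonnegative, since $bw/(w-b)\le a$. So for each $\theta\le b$, $q$ is the convolution of $\varphi_\theta$ with a probability measure.

Put $P=e^{-2E\log q(Z)}/(2\pi e)$. For $\theta\le b$, Proposition 2(b) gives
$$2\theta(\Lambda_Z(\theta)-R)\le\theta\log\frac{eP}{v\theta}\le\frac Pv.\tag{13}$$
For $\theta>b$, use $D_Z(R')\le EZ^2\,e^{-2R'}$, a consequence of Proposition 1(b), at $R'=R-\frac12\log b$. This gives
$$2\theta(\Lambda_Z(\theta)-R)\le b\,(EZ^2/v-\log b).\tag{14}$$
As $\omega\to\infty$, the right side tends to $b(1-\log b)<1$.

It remains to compute $P$. We have $E\cos\omega Z=e^{-u/2}E\cos\omega X$ and $E\cos^2\omega Z=(1+e^{-2u})/2$. Thus
$$E\log(1+\eta\cos\omega Z)\approx\eta^2\Big(e^{-u/2}-\frac{1+e^{-2u}}4\Big)\ge\frac{\eta^2}2(1-u^2).$$
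The terms linear in $u$ cancel. Since $EZ^2\approx w$, it follows that $P/v\to1$ and $P\lesssim w(1-\eta^2+\eta^2u^2)$. For large $\omega$, (13), (14) and Proposition 2(a) therefore give
$$D_Z(R)\lesssim(1+t/v)(1-\eta^2+\eta^2u^2).$$
Subtracting (12) and $t/v$,
$$D_Z(R)-D_X(R)-D_{G_t}(R)\lesssim\eta^2\big(2u^2-t/v\big)=\eta^2\big(2\omega^{-6}-\omega^{-5}/v\big).$$
For large $\omega$ this is negative and dominates the error term. ∎

## IX. Discussions

### A. Zero distortion and Tao's conjecture

For sources with finite differential entropies, letting $D\to0$ in Theorem 1 returns Lemma 1, which we used in the proof. For discrete sources it gives the following.

**Corollary 1.** *Let $X_1,\dots,X_k$ be independent discrete variables of finite entropy in a torsion-free abelian group. Let $\mathcal C$ and $r$ be as in Theorem 1. If $H(Z)>R_0(k,\varepsilon)$, then*
$$\sum_{s\in\mathcal C}e^{2H(Z_s)}\le(1+\varepsilon)\,r\,e^{2H(Z)}.$$
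*In particular (1) holds for every fixed $n$, uniformly over the group and the law, as $H(X_1)\to\infty$.*

*Proof.* Suppose first that the supports are finite. They generate a group isomorphic to some $\mathbb Z^\ell$, which embeds in $\mathbb R$. For a finitely supported real source, $R_X(D)\to H(X)$ as $D\to0$, by Fano's inequality. So Theorem 1 gives the claim.

In general, replace $X_i$ by $0$ outside a finite set. The entropy of the part removed tends to $0$ as the set exhausts the support. Hence the entropies of all the sums converge, and the inequality passes to the limit.

For (1), take $k=n+1$ and all subsets of size $n$, so that $r=n$. Note that $H(Z)\ge H(X_1)$. ∎

### B. The Bernoulli–Gaussian source

Write $R(D,p)$ for its rate distortion function, with $0<p<1$. By Theorem 4, every unit-norm linear measurement of a Bernoulli–Gaussian sequence has rate distortion function at least $R(D,p)$, at every $D>0$.

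The smoothed bound is also informative for the source itself. Here $I_X(t)=I(b;X+G_t)+\frac p2\log(1+1/t)$, and the first term tends to the binary entropy $H(p)$ as $t\to0$. Taking $t=D(1-p)/p$ in Proposition 1(d) gives, as $D\to0$,
$$R(D,p)\ge\frac p2\log\frac pD+p\log\frac1p+\frac{1-p}2\log\frac1{1-p}-o(1).$$
The first two terms are Chang's limiting bound. This is only an illustration, since the exact limiting constant $H(p)$ follows from [16].

## X. Conclusions and future work

The entropy power inequality holds for the rate distortion functions of arbitrary real sources of finite variance, up to an error that vanishes uniformly as the rate grows. At a fixed rate the error is also uniform in the number of summands. It is not zero in general, but it is zero for weighted sums of i.i.d. symmetric sources.

Our threshold $R_0$ is effective but grows like an iterated exponential in $1/\varepsilon$, while the violation in Section VIII is very small. We have not determined how fast $c(R)$ tends to $1$, or the value of $\inf_Rc(R)$. In particular, the sharpness in Theorem 3 does not imply sharpness in Theorem 2(ii). We also do not know whether Theorem 4 holds without symmetry, or whether the rate distortion function is exactly monotone along the central limit theorem.
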